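# A Golden Ratio Lower Bound for the Size and Number of Ideal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 0-1 matrix is *ideal* if its covering polyhedron is integral, and *perfect* if its packing polyhedron is integral. We consider matrices in which no row dominates another. A perfect matrix with $n$ columns then has at most $3^{n/3}$ rows, and there are $2^{O(n^2)}$ such matrices. Shepherd asked for a natural bijection between the two classes, and obtained one between two larger classes by complementing rows. We use complementation to show how far apart the original classes are. Let $\varphi=(1+\sqrt5)/2$. We construct ideal matrices with $n$ columns and at least $\varphi^{n-O(\sqrt{n\log n})}$ rows, and show that there are at least $2^{\varphi^{n-O(\sqrt{n\log n})}}$ ideal matrices with $n$ columns. The covering systems of these matrices and of their blockers are totally dual integral. It follows that testing idealness with a filter oracle takes at least $\varphi^{n-o(n)}$ queries. For ideal matrices with constant row sum the bound $3^{n/3}$ does hold, and their number is $2^{\Theta(3^{n/3})}$. We do not determine whether $\varphi$ is best possible in general.

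AMS Mathematics Subject Classification: 05C65, 05D05, 90C27.

Key words: Ideal matrix, perfect matrix, blocking matrix, total dual integrality, Fibonacci numbers.

## 1 Introduction

### 1.1 Ideal and Mengerian Matrices

Let $A$ be a 0-1 matrix whose columns are indexed by a set $V$. We identify a row with its support, and a matrix with its set of rows. We assume that there is at least one row, that no row is empty, and that no row contains another. If an operation produces one row inside another, the larger is discarded. We write $\chi^S$ for the incidence vector of $S$, and $w(S)$ for $\sum_{v\in S}w_v$.

The matrix $A$ is *ideal* if all vertices of
$$Q(A)=\{x\ge 0: Ax\ge 1\}$$
are integral. A *cover* of $A$ is a set which meets every row. The minimal covers are the rows of the *blocker* $b(A)$, and $b(b(A))=A$ (see [6]).

**Theorem 1.1 (Lehman [9])** *The blocker of an ideal matrix is ideal.*

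Let $w\in\mathbf Z_+^V$. A list of subsets of $V$, with repetition allowed, *fits* $w$ if each $v$ lies in at most $w_v$ of them. Denote by $\tau_A(w)$ the minimum weight of a cover. We call $A$ *Mengerian* if, for every $w$, some list of $\tau_A(w)$ rows fits $w$ (see [11]). This says that the system defining $Q(A)$ is totally dual integral.

By linear programming duality, $A$ is ideal exactly when the same condition holds with fractional multiplicities allowed. Thus Mengerian matrices are ideal. In either condition it is enough to exhibit sets which contain rows. For the blocker, the definition reads as follows.

$$\begin{array}{c}b(A)\text{ is Mengerian if and only if, whenever each row of }A\text{ has}\\ w\text{-weight at least an integer }t\ge 0,\text{ some list of }t\text{ covers of }A\text{ fits }w.\end{array}\tag{1}$$

### 1.2 Perfect Matrices

The matrix $A$ is *perfect* if all vertices of $P(A)=\{x\ge0: Ax\le 1\}$ are integral. The size of such matrices is controlled by two classical results.

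**Theorem 1.2 (Chvátal [4]; Moon and Moser [10])** *The rows of a perfect matrix without zero columns are the maximal cliques of a graph on $V$. A graph with $n$ nodes has at most $3^{n/3}$ maximal cliques.*

A perfect matrix is therefore determined by its zero columns and a graph, so there are at most $2^{n(n+1)/2}$ of them with $n$ columns.

Shepherd [12] observed that many theorems about perfect matrices have counterparts for ideal matrices, and asked for a natural bijection between the classes. He found one after enlarging both. Call $A$ *outer-perfect* if each fractional vertex of $P(A)$ has the form $\chi^S/(|S|-1)$, and *outer-ideal* if the same is true of $Q(A)$. Let $\tilde A$ be obtained by complementing every row of $A$.

**Theorem 1.3 (Shepherd [12])** *A matrix $A$ without zero columns is outer-perfect exactly when $\tilde A$ is outer-ideal.*

### 1.3 Counting Ideal Matrices

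We ask how many rows an ideal matrix with $n$ columns can have, and how many such matrices there are. The best bounds that we can read from the literature are the following.

The blocker of $n/3$ disjoint triples is ideal and has $3^{n/3}\approx1.4422^n$ rows. The minimal node cuts between two terminals of a digraph also form an ideal matrix. The layered networks of Gaspers and Mackenzie [8], with edges directed from source to sink, have at least $(24\cdot3^{46})^{n/144}\approx1.4521^n$ such cuts on $n$ inner nodes.

For the second question, one may cut off pairwise non-adjacent vertices of a cube independently of each other (see [3], [5]). Through the cuboids of Abdi, Cornuéjols, Guričanová and Lee [2], this gives $2^{2^{n/2-1}}$ ideal matrices for even $n$. This already excludes a bijection with the perfect matrices which preserves the number of columns. Abdi, Cornuéjols, Guenin and Tunçel [1] used cuboids to prove a lower bound of order $2^{n/2}$ on the oracle complexity of testing idealness.

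Our main result raises the base in all of these bounds to $\varphi=1.618\ldots$, even when the matrix and its blocker must both be Mengerian.

**Theorem 1.4** *There is a function $N(n)\ge\varphi^{n-O(\sqrt{n\log n})}$ such that, for all large $n$, there are at least $2^{N(n)}$ matrices $A$ with $n$ columns for which $A$ and $b(A)$ are both Mengerian. One of these matrices has at least $N(n)$ rows.*

The estimate is unaffected if we count matrices up to permutations of the columns. Rows of different sizes are essential. Call a matrix *uniform* if all its rows have the same size.

**Theorem 1.5** *A uniform ideal matrix with $n$ columns has at most $3^{n/3}$ rows, and this is attained when $3$ divides $n$. The number of uniform ideal matrices with $n$ columns is $2^{\Theta(3^{n/3})}$.*

The proof of Theorem 1.4 also starts from the idea of cutting off vertices. The additional observation is that cutting off a simple vertex creates a complementary simple vertex on the blocker side, so the operation can be repeated. Between repetitions we duplicate columns. If a column lies in a proportion $p$ of our vertices, duplicating it multiplies their number by $1+p$. After complementation, the new column lies in a proportion $1/(1+p)$ of them. The fixed point of this map satisfies $1+p=\varphi$.

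Section 2 treats complementation, Section 3 proves Theorem 1.4 and its consequences, and Section 4 proves Theorem 1.5.

## 2 Simple Covers and Their Complements

A cover $X\ne V$ of $A$ is *simple* if, for each $v\in X$, there is exactly one row $R_v$ with $R_v\cap X=\{v\}$. Such a cover is minimal. For $u\notin X$ we define
$$X_u=\{u\}\cup\{v\in X: u\notin R_v\}.$$

**Proposition 2.1** *Let $X$ be a simple cover of an ideal matrix $A$, and let $u\notin X$. Then $X_u$ is a cover. Moreover, every cover $Y$ with $u\in Y\subseteq X\cup\{u\}$ contains $X_u$.*

Proof: If $v\in X$ and $u\notin R_v$, then $Y$ can meet $R_v$ only in $v$. This proves the second statement.

If no $R_v$ contains $u$, then $X_u=X\cup\{u\}$ is a cover. Otherwise consider the face $F$ of $Q(A)$ defined by $x(R_v)=1$ for $v\in X$ and $x_z=0$ for $z\notin X\cup\{u\}$. The solutions of these equations are the points
$$(1-\lambda)\chi^X+\lambda\chi^{X_u}.$$
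Nonnegativity forces $0\le\lambda\le1$. Every row other than the $R_v$ meets $X$ at least twice, so all sufficiently small $\lambda\ge 0$ give points of $F$. Hence $F$ is a segment with an end at some $\lambda\in(0,1]$. This end is a vertex of $Q(A)$ and so is integral. Thus $\lambda=1$, and $X_u$ is a cover. □

A family $\mathcal X$ of sets is *separated* if $|X\setminus X'|\ge2$ for all distinct $X,X'\in\mathcal X$. Let $\mathcal X$ be a separated family of simple covers of an ideal matrix $A$. We write $\tilde{\mathcal X}=\{V\setminus X:X\in\mathcal X\}$, and let $A^{\mathcal X}$ be obtained by adding the members of $\tilde{\mathcal X}$ to $A$ as rows. None of the new rows is discarded, since $V\setminus X$ contains neither a row of $A$ nor another new row.

A cover of $A$ misses $V\setminus X$ only if it equals $X$. Therefore
$$\text{the covers of }A^{\mathcal X}\text{ are the covers of }A\text{ which do not belong to }\mathcal X.\tag{2}$$
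Since $|X_u\setminus X|=1$, we also have
$$X_u\notin\mathcal X,\text{ and so }X_u\text{ is a cover of }A^{\mathcal X},\quad\text{for }X\in\mathcal X,\ u\notin X.\tag{3}$$

**Lemma 2.2** *Let $\mathcal X$ be a separated family of simple covers of an ideal matrix $A$. Then $A^{\mathcal X}$ is ideal. If $A$ is Mengerian, then so is $A^{\mathcal X}$.*

Proof: Let $w\in\mathbf Z_+^V$, and let $X$ be a cover of $A$ of minimum weight. If $X\notin\mathcal X$, then $\tau_{A^{\mathcal X}}(w)=\tau_A(w)$ by (2). An optimal list of rows for $A$, fractional or integral, then serves for $A^{\mathcal X}$.

Suppose that $X\in\mathcal X$. For $u\notin X$ put
$$s_u=w(X_u)-w(X)=w_u-\sum_{v\in X:\ u\in R_v}w_v .$$
Each $s_u$ is nonnegative by Proposition 2.1. Let $s$ be the least of them. Take $w_v$ copies of $R_v$ for each $v\in X$, together with $s$ copies of $V\setminus X$.

This list uses each $v\in X$ exactly $w_v$ times, and each $u\notin X$ exactly $w_u-s_u+s\le w_u$ times. Its length is $w(X)+s$, which is the weight of some $X_u$. By (3), this set is a cover of $A^{\mathcal X}$, so the list has the required length. □

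We next show that the operation can be reversed on the blocker side.

**Lemma 2.3** *Let $\mathcal X$ be a separated family of simple covers of an ideal matrix $A$, and put $B=b(A^{\mathcal X})$. Then $\tilde{\mathcal X}$ is a separated family of simple covers of the ideal matrix $B$. For each $\mathcal Y\subseteq\mathcal X$,*
$$B^{\tilde{\mathcal Y}}=b(A^{\mathcal X\setminus\mathcal Y}).\tag{4}$$

Proof: The matrix $B$ is ideal by Lemma 2.2 and Theorem 1.1. Complementation preserves separation.

Let $X\in\mathcal X$. Then $V\setminus X$ is a row of $A^{\mathcal X}$ and hence a cover of $B$. It differs from $V$ because $X$ is nonempty. A row of $B$ which meets $V\setminus X$ exactly in $u$ is a minimal cover $Y$ of $A^{\mathcal X}$ with $u\in Y\subseteq X\cup\{u\}$. By Proposition 2.1 and (3), there is exactly one such row, namely $X_u$. So $V\setminus X$ is simple.

By (2), the sets which contain a row of $B$ are the covers of $A$ outside $\mathcal X$. These include every proper superset of a member of $\mathcal X$. The matrix $B^{\tilde{\mathcal Y}}$ is formed by adding the members of $\mathcal Y$ as rows. The sets containing one of its rows are therefore the covers of $A$ outside $\mathcal X\setminus\mathcal Y$. Another application of (2) gives (4). □

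The matrix $B$ need not be Mengerian, even if $A$ and $b(A)$ are. For instance, let $A$ consist of three disjoint pairs, and let $\mathcal X$ consist of the four minimal covers of one parity. Then $B$ is Seymour's matrix $Q_6$ [11], which has covering number two but no two disjoint rows. We therefore build this property into our induction.

Call $(A,\mathcal X)$ a *Mengerian pair* if $\mathcal X$ is a separated family of simple covers of $A$, and both $A$ and $b(A^{\mathcal X})$ are Mengerian.

**Theorem 2.4** *Let $(A,\mathcal X)$ be a Mengerian pair.*

*(i) The pair $(b(A^{\mathcal X}),\tilde{\mathcal X})$ is Mengerian.*

*(ii) The $2^{|\mathcal X|}$ matrices $A^{\mathcal Y}$ with $\mathcal Y\subseteq\mathcal X$ are distinct. Each is Mengerian and has a Mengerian blocker.*

Proof: Let $B=b(A^{\mathcal X})$. Equation (4) gives $b(B^{\tilde{\mathcal X}})=A$, so (i) follows from Lemma 2.3.

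The matrices $A^{\mathcal Y}$ are distinct by (2) and Mengerian by Lemma 2.2. By (4), we have $b(A^{\mathcal Y})=B^{\tilde{\mathcal X}\setminus\tilde{\mathcal Y}}$. This is Mengerian by Lemma 2.2 applied to $B$. □

## 3 Duplicating Columns

Let $U\subseteq V$. We *duplicate* $U$ by appending to $A$ one copy of each column in $U$. A column and its copy are called *twins*. Let $A'$ be the new matrix and $V'$ its column set. Let $\pi:V'\to V$ fix $V$ and send each copy to its original.

The rows of $A'$ are the sets $\pi^{-1}(R)$, where $R$ is a row of $A$. Thus $Y$ covers $A'$ exactly when $\pi(Y)$ covers $A$. A *lift* of $X\subseteq V$ is a set which $\pi$ maps bijectively onto $X$. We now prove the main lemma.

**Lemma 3.1** *Let $(A,\mathcal X)$ be a Mengerian pair, and let $A'$ be obtained by duplicating a set of columns. Let $\mathcal X'$ be a family of lifts of members of $\mathcal X$ such that*
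$$|Y\setminus Y'|\ge3\ \text{ whenever }Y,Y'\in\mathcal X'\text{ are distinct lifts of the same set.}\tag{5}$$
*Then $(A',\mathcal X')$ is a Mengerian pair.*

Proof: If $Y$ is a lift of $X$, then $|\pi^{-1}(R)\cap Y|=|R\cap X|$ for each row $R$. So the members of $\mathcal X'$ are simple covers. Lifts $Y,Y'$ of distinct $X,X'\in\mathcal X$ satisfy $|Y\setminus Y'|\ge|X\setminus X'|\ge2$. Together with (5), this shows that $\mathcal X'$ is separated. To see that $A'$ is Mengerian, apply the property for $A$ after giving each duplicated column the smaller of the two twin weights.

It remains to verify (1) for $(A')^{\mathcal X'}$. Let $w\in\mathbf Z_+^{V'}$, and suppose that each row of this matrix has weight at least $t$. By (2), we need a list of $t$ covers of $A'$ which fits $w$ and has no member in $\mathcal X'$.

Put $\bar w_v=w(\pi^{-1}(v))$ for $v\in V$. Every row of $A$ has $\bar w$-weight at least $t$. Also, any list which fits $\bar w$ can be lifted, member by member, to a list which fits $w$: we just share the occurrences of each duplicated column between the two twins.

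Suppose first that $\bar w(V\setminus X)\ge t$ for all $X\in\mathcal X$. As $b(A^{\mathcal X})$ is Mengerian, some list of $t$ covers of $A$, none in $\mathcal X$, fits $\bar w$. Lifting this list finishes the proof.

So suppose that $m=t-\bar w(V\setminus X)$ is positive for some $X\in\mathcal X$. Take $m$ copies of $X$, and $\bar w_u$ copies of $X_u$ for each $u\notin X$. These are $t$ covers of $A$. They use each $u\notin X$ exactly $\bar w_u$ times, and each $v\in X$ exactly
$$t-\bar w(R_v\setminus\{v\})\le\bar w_v$$
times. Hence they fit $\bar w$.

Among the liftings of this list which fit $w$, choose one with as few members in $\mathcal X'$ as possible. Suppose that it has a member $Y\in\mathcal X'$. By (3), no lift of any $X_u$ lies in $\mathcal X'$, so $Y$ is a lift of $X$. Put $T=\pi^{-1}(X)\setminus Y$. Since $V'\setminus Y$ is a row of $(A')^{\mathcal X'}$,
$$w(T)=w(V'\setminus Y)-\bar w(V\setminus X)\ge m.\tag{6}$$
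Each $a\in T$ has a twin $a^*\in Y$. By (5), the lift $Y-a^*+a$ is not in $\mathcal X'$. There are three cases.

- Some $a\in T$ is used fewer than $w_a$ times. Replace $Y$ by $Y-a^*+a$.

- Some $a\in T$ lies in a member $Z$ of the list which is a lift of a set $X_u$. Replace $Y$ and $Z$ by $Y-a^*+a$ and $Z-a+a^*$. The second set is again a lift of $X_u$, so it is not in $\mathcal X'$.

- Neither of these holds. By (6), elements of $T$ then occur at least $m$ times in the other $m-1$ lifts of $X$. So one of these lifts, say $Z$, contains two elements $a,c\in T$. By (5), the sets $Z-a+a^*$ and $Z-c+c^*$ are not both in $\mathcal X'$. We may assume that the first is not. Replace $Y$ and $Z$ by $Y-a^*+a$ and $Z-a+a^*$.

In each case the new lifting fits $w$ and has fewer members in $\mathcal X'$, a contradiction. □

Condition (5) forces us to discard some lifts. We make this loss small by duplicating many columns at once and using a Hamming code. Let $F_1=F_2=1$, $F_3=2,\ldots$ be the Fibonacci numbers, and recall that $F_{r+2}\ge\varphi^r$.

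**Theorem 3.2** *Let $k\ge1$, $r\ge0$ and $n>k(r+1)$. There is a Mengerian pair $(A,\mathcal X)$ such that $A$ has $n$ columns and*
$$|\mathcal X|\ \ge\ \frac{F_{r+2}^{\,k}}{(2k)^r}.$$

Proof: We use columns $v_{i,j}$ for $0\le i\le r$ and $1\le j\le k$, together with a nonempty set $W$ of $n-k(r+1)$ further columns. The columns with second index $j$ form the $j$th *block*. Let $V_i$ consist of $W$ and the columns with first index at most $i$. For $i\ge1$ we regard $v_{i,j}$ as a copy of $v_{i-1,j}$. In this way $V_i$ arises from $V_{i-1}$ by duplicating $k$ columns.

We first count without discarding anything. Let $\mathcal F_0$ have the single member $\{v_{0,1},\ldots,v_{0,k}\}$, and put
$$\mathcal F_i=\{V_i\setminus Y:\ Y\text{ is a lift of a member of }\mathcal F_{i-1}\}.$$
Lifting and complementing act separately on the blocks. Hence a member of $\mathcal F_i$ is formed by choosing its intersections with the $k$ blocks independently. Its intersection with $W$ is fixed by the parity of $i$.

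Among the possible intersections with block $j$, suppose that $p_i$ contain $v_{i,j}$ and $q_i$ do not. Then $(p_0,q_0)=(1,0)$. At step $i$, there are $p_{i-1}$ lifts in this block which contain the new column and $p_{i-1}+q_{i-1}$ which do not. After complementing, we get
$$p_i=p_{i-1}+q_{i-1},\qquad q_i=p_{i-1}.$$
Thus $p_i+q_i=F_{i+2}$, and $|\mathcal F_r|=F_{r+2}^{\,k}$.

Now choose $d$ with $k<2^d\le2k$, and distinct nonzero vectors $h_1,\ldots,h_k\in GF(2)^d$. The *label* of a lift $Y$ at step $i$ is
$$\sum_{j:\ v_{i,j}\in Y}h_j .$$
No one or two of the $h_j$ sum to zero. So distinct lifts of one set which have the same label differ in at least three blocks.

A member of $\mathcal F_i$ determines the lift from which it came, and hence also its parent in $\mathcal F_{i-1}$. It therefore carries a sequence of $i$ labels. Some sequence $(\sigma_1,\ldots,\sigma_r)$ is carried by at least $|\mathcal F_r|/(2k)^r$ members of $\mathcal F_r$. Let $\mathcal X_i$ consist of the members of $\mathcal F_i$ which carry $(\sigma_1,\ldots,\sigma_i)$.

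We construct matrices $A_i$ on $V_i$ such that $(A_i,\mathcal X_i)$ is a Mengerian pair. Let the rows of $A_0$ be the singletons $\{v_{0,j}\}$. The only member of $\mathcal X_0$ is a simple cover of $A_0$, and $A_0^{\mathcal X_0}$ has the additional row $W$. Both matrices have pairwise disjoint rows, so they and their blockers are Mengerian.

Given $A_{i-1}$, obtain $A'$ by duplicating $v_{i-1,1},\ldots,v_{i-1,k}$. Let $\mathcal X'$ consist of those lifts of members of $\mathcal X_{i-1}$ which have label $\sigma_i$. Condition (5) holds, so $(A',\mathcal X')$ is a Mengerian pair by Lemma 3.1. The complements of the members of $\mathcal X'$ form $\mathcal X_i$. By Theorem 2.4(i), we may take $A_i=b((A')^{\mathcal X'})$. The pair $(A_r,\mathcal X_r)$ has the required size. □

Proof of Theorem 1.4: For large $n$, apply Theorem 3.2 with
$$k=\lceil\sqrt{n\ln n}\,\rceil,\qquad r=\lfloor (n-1)/k\rfloor-1.$$
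Then $kr\ge n-2k$ and $r\le n/k$. Hence
$$\ln|\mathcal X|\ \ge\ (n-2k)\ln\varphi-\frac nk\ln(2k)\ =\ n\ln\varphi-O(\sqrt{n\log n}).$$
Set $N(n)=|\mathcal X|$. Theorem 2.4(ii) supplies the $2^{N(n)}$ matrices, and $A^{\mathcal X}$ has at least $N(n)$ rows. □

We remark that no other order of duplications and complementations, starting from a single set, gives a larger base. On the bases of a matroid, these operations are parallel extension and duality. So the full family is always the set of bases of a direct sum of series-parallel matroids. This class is closed under minors, and each nonempty member has a loop, a coloop, or two elements in series or in parallel. Deletion and contraction then bound the number of bases on $n$ elements by $F_{n+1}\le\varphi^n$.

### Outer-Perfect Matrices

Our first consequence limits any correspondence between ideal and perfect matrices, even one which adds columns. It also shows how much larger the class in Theorem 1.3 is than the class of perfect matrices.

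**Corollary 3.3** *(i) If there is an injection from the ideal matrices with $n$ columns to the perfect matrices with at most $M$ columns, then $M\ge\varphi^{n/2-O(\sqrt{n\log n})}$. This remains true if the injection is defined only on the Mengerian matrices with Mengerian blockers.*

*(ii) For large $n$, there are at least $2^{N(n-1)}$ outer-perfect matrices with $n$ columns, and one of them has at least $N(n-1)$ rows.*

Proof: For $M\ge2$, there are at most $\sum_{j=1}^M2^{j(j+1)/2}\le2^{M^2}$ perfect matrices with at most $M$ columns. So $M^2\ge N(n)$, which gives (i).

For (ii), take the matrices of Theorem 1.4 with $n-1$ columns. Append to each a new column $z$ and the row $\{z\}$. The results are ideal and have no column of ones. Their complements are outer-perfect by Theorem 1.3. □

### Testing Idealness

A *filter oracle* for a matrix reports whether a given set of columns contains a row. The following improves the bound in [1]. As there, the argument hides a small non-ideal minor at one of many possible places.

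**Corollary 3.4** *Consider an algorithm which has a filter oracle for a matrix with $n$ columns. Suppose that it accepts every Mengerian matrix and rejects every non-ideal matrix, each with probability at least $2/3$. Then in the worst case it makes at least $\varphi^{n-O(\sqrt{n\log n})}$ queries.*

Proof: Take a Mengerian pair $(A,\mathcal X)$ on a set $V$ of $n-3$ columns, with $|\mathcal X|=N(n-3)$. Append three zero columns $a,b,c$ to $A$ to obtain a Mengerian matrix $C$. For $X\in\mathcal X$, obtain $C_X$ from $C$ by adding the rows
$$(V\setminus X)\cup\{a,b\},\qquad(V\setminus X)\cup\{b,c\},\qquad(V\setminus X)\cup\{a,c\}.$$
Give weight $0$ to the columns in $X$, weight $2$ to those in $V\setminus X$, and weight $1$ to $a,b,c$. Every cover of $C_X$ has weight at least $2$. But $\chi^X+\frac12\chi^{\{a,b,c\}}$ lies in $Q(C_X)$ and has weight $3/2$. So $C_X$ is not ideal.

If the oracles for $C$ and $C_X$ disagree on a set $S$, then $V\setminus S$ is a cover of $A$ contained in $X$, and so equals $X$. Thus each query distinguishes $C$ from at most one $C_X$.

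Suppose that the algorithm makes at most $q$ queries. For some $X$, its run on $C$ makes a query distinguishing $C_X$ with probability at most $q/|\mathcal X|$. The probabilities of accepting $C$ and $C_X$ differ by at least $1/3$. Hence $q\ge|\mathcal X|/3$. □

## 4 Uniform Matrices

We finish by showing that the Moon-Moser bound holds for the rows of minimum weight in any ideal matrix.

**Proposition 4.1** *Let $A$ be ideal with $n$ columns, and let $w$ be a strictly positive weight vector. There are covers $B_1,\ldots,B_p$, with $p\le n$, such that each row of minimum weight belongs to*
$$\mathcal S=\{R\subseteq B_1\cup\dots\cup B_p:\ |R\cap B_i|=1\text{ for each }i\}.$$
*Moreover, $|\mathcal S|\le3^{n/3}$.*

Proof: By Theorem 1.1, the rows of minimum weight are optimal solutions of $\min\{w\cdot x:x\in Q(b(A))\}$. Fix an optimal dual solution, and consider the covers to which it gives positive multipliers. By complementary slackness, a row $R$ of minimum weight meets each of them exactly once. The dual constraint of each $v\in R$ is tight and $w_v>0$, so $v$ lies in one of them. Let $B_1,\ldots,B_p$ be a minimal subfamily of these covers with the same union.

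The sets $P_i=B_i\setminus(B_1\cup\dots\cup B_{i-1})$ are nonempty and disjoint, so $p\le n$. Choose a member of $\mathcal S$ by specifying its intersections with $P_1,P_2,\ldots$ in turn. The earlier choices determine whether its intersection with $P_i$ must be empty or a singleton. Thus there are at most $|P_i|$ choices at step $i$. Since $m\le3^{m/3}$ for every positive integer $m$,
$$|\mathcal S|\le\prod_i|P_i|\le3^{n/3}.\qquad\square$$

Proof of Theorem 1.5: Apply Proposition 4.1 with $w=1$. This bounds the number of rows of a uniform ideal matrix. It also shows that such a matrix is specified by a list of at most $n$ subsets of $V$ and a subfamily of $\mathcal S$. So there are at most $2^{n^2+3^{n/3}}$ of them.

For the lower bounds, let $k=\lfloor n/3\rfloor$, and let $A$ consist of $k$ disjoint triples on $3k$ columns. Its blocker is uniform and ideal, and has $3^k$ rows, which we identify with the vectors of $\mathbf Z_3^k$. The $3^{k-1}$ vectors with coordinate sum zero form a separated family $\mathcal X$ of simple covers of $A$.

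Let $\mathcal Y\subseteq\mathcal X$. A non-minimal cover of $A$ contains two minimal covers which differ in just one triple, and at most one of these lies in $\mathcal X$. By (2), the rows of $b(A^{\mathcal Y})$ are therefore exactly the vectors outside $\mathcal Y$. This matrix is uniform, and it is ideal by Lemma 2.2 and Theorem 1.1. After appending $n-3k$ zero columns, we have $2^{3^{k-1}}$ uniform ideal matrices with $n$ columns. □

For general ideal matrices we have no matching upper bound. Sperner's theorem gives at most $\binom{n}{\lfloor n/2\rfloor}$ rows, and we do not know whether this can be replaced by $(2-\varepsilon)^n$ for some fixed $\varepsilon>0$. The golden ratio also appears in the upper bound $\varphi^{n+o(n)}$ of Fomin and Villanger [7] for the number of minimal separators of a graph (see also [8]). We ask whether every ideal matrix with $n$ columns has at most $\varphi^{n+o(n)}$ rows. If so, the base $\varphi$ is best possible in both parts of Theorem 1.4.
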